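# The duality gap of the network strength relaxation for k-cuts has four growth rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a connected graph with positive edge weights, the k-cut problem asks for a lightest set of edges whose deletion leaves at least k components. Its Lagrangean relaxation gives a lower bound, and the slope of this bound puts a price on one additional component. We ask how large the duality gap can be in units of this price, and which property of the graph decides the answer.

We show that for every class of connected graphs, the worst case over all weights is $k-1$, $\Theta(\sqrt k)$, $\Theta(\log k)$ or $O(1)$. The minors of the class determine which case occurs. For a single graph, the worst case over all weights and all k is at most the largest pathwidth of a 2-connected block, and this pathwidth is bounded by a polynomial in the worst case.

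For graphs excluding a fixed minor, our rounding procedure has additive error $O(\sqrt k)$ when the graph is simple and unweighted. With arbitrary weights on the same graphs, it leads to a randomized $(1+\epsilon)$-approximation in time $2^{O(\epsilon^{-2}\log(2/\epsilon))}$ times a polynomial independent of $\epsilon$. In the earlier scheme of Bateni, Farhadi and Hajiaghayi, the degree of the polynomial grows with $1/\epsilon$.

*Keywords:* Combinatorial optimization; Lagrangean relaxation; Graph minors; Pathwidth; Approximation scheme

## 1. Introduction

A Lagrangean relaxation replaces a constraint by a price. For the k-cut problem, the demand for k components becomes a reward for each component created, and the resulting *attack* problem can be solved in polynomial time. Ravi and Sinha [22] proved that the bound obtained in this way is at least half the optimum. In their experiments it was usually much better, especially on sparse graphs.

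This suggests asking on which graphs the bound is good for every choice of weights. The ratio of optimum to bound says little about this. For every k, it already approaches 2 on a long cycle with $k-2$ very light pendant edges. In that example, however, the whole error is the price of about one component, whereas in a large clique it is the price of about $k-1$ components. We therefore measure the error in units of the price, and we determine its order of growth for every class of graphs.

### 1.1. Problem definition

Let $G=(V,E)$ be a connected simple graph on $n$ vertices with positive edge weights $s$. For $A\subseteq E$, let $\kappa(A)$ be the number of components of $G-A$. We call $A$ a *k-cut* if $\kappa(A)\ge k$. For $1\le k\le n$, put

$$\mathrm{opt}(k)=\min_{\kappa(A)\ge k}s(A),\qquad L(k)=\max_{b\ge0}\ \min_{A\subseteq E}\ \{s(A)+b(k-\kappa(A))\}.$$

The function $L$ is the lower convex envelope of $\mathrm{opt}$ [2]. For $k\ge2$, the slope $\beta(k)=L(k)-L(k-1)$ is positive and is an optimal multiplier $b$. We define the *gap* of the instance as

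$$\frac{\mathrm{opt}(k)-L(k)}{\beta(k)}.$$

The gap limits how many components the bound can lag behind. If it is at most an integer $d\le n-k$, convexity gives $L(k)\le \mathrm{opt}(k)\le L(k+d)$.

Let $\gamma(G,k)$ be the supremum of the gap over all weights, with $\gamma(G,k)=0$ for $k>n$. For a graph $G$ and a non-empty class $\mathcal C$ of connected graphs, we study

$$\gamma(G)=\max_{k\ge 2}\gamma(G,k),\qquad \gamma_{\mathcal C}(k)=\sup_{G\in\mathcal C}\gamma(G,k).$$

### 1.2. Related work

The k-cut problem is NP-hard when k is part of the input [12]. Saran and Vazirani [24] gave a $(2-2/k)$-approximation. Manurangsi [19] showed that any constant factor below 2 is hard to achieve under the Small Set Expansion Hypothesis. Lokshtanov, Saurabh and Surianarayanan [17] gave a randomized $(1+\epsilon)$-approximation in time $(k/\epsilon)^{O(k)}n^{O(1)}$.

The relaxation is due to Barahona [2] and to Ravi and Sinha [22], and it rests on Cunningham's algorithm for the attack problem [10]. Its solutions form the principal sequence of partitions studied by Narayanan [21]. Chekuri, Quanrud and Xu [7] proved that $L(k)$ equals the value of the linear program of Naor and Rabani [20] with variables in $[0,1]$. Our results therefore apply to that program too.

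The closest work is that of Bateni, Farhadi and Hajiaghayi [3], who gave a polynomial-time approximation scheme for graphs excluding a fixed minor. They use separators to find a small split whose cost per component is nearly as low as that of a large one. Our upper bound for these graphs uses the same idea, and Section 6 compares the two approaches.

The boundary between bounded and unbounded gap comes from a theorem on 2-connected graphs of large pathwidth. It was conjectured by Seymour and proved by Dang and Thomas [11] and by Huynh, Joret, Micek and Wood [14]. We know of no earlier connection between this theorem and the relaxation.

### 1.3. This paper: results and organization

Our main result, Theorem 5.7, is the following classification. An *apex-forest* is a graph that becomes a forest when one vertex is deleted. The implied constants depend on $\mathcal C$.

| The minors of the graphs in $\mathcal C$ include | $\gamma_{\mathcal C}(k)$ |
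|---|---|
| all graphs | $k-1$ |
| all planar graphs, but not all graphs | $\Theta(\sqrt k)$ |
| all outerplanar graphs or all apex-forests, but not all planar graphs | $\Theta(\log k)$ |
| neither all outerplanar graphs nor all apex-forests | $O(1)$ |

The first row is essentially the factor 2 of [22], and the other three are our contribution. We also show that $\gamma(G)$ is polynomially tied to the largest pathwidth of a 2-connected block of $G$ (Theorem 5.8).

Section 2 collects the known results we use. Section 3 shows that the gap arises inside a single block of a minor of $G$. Section 4 gives a rounding algorithm for that block, which proves the upper bounds. For graphs excluding a fixed minor, it also yields the additive guarantee for unit weights (Corollary 4.4) and the randomized approximation scheme (Theorem 4.5). Section 5 constructs matching examples and completes the classification. Section 6 compares our algorithms with earlier ones.

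## 2. Preliminaries

### 2.1. Notation

We write $\mathrm{comp}(H)$ for the number of components of a graph $H$. Logarithms have base 2 unless stated otherwise. When contraction creates parallel edges, we merge them and add their weights. Deleting a merged edge means deleting all the edges it represents.

A *block* is a bridge or a maximal 2-connected subgraph. The *width* of a vertex ordering $u_1,\dots,u_M$ is the maximum, over $l$, of the number of vertices among $u_1,\dots,u_l$ that have a neighbor among $u_{l+1},\dots,u_M$. The least width of an ordering equals the pathwidth [15]. Let $\mathrm{pw}_2(G)$ be the largest pathwidth of a 2-connected block of $G$, or 0 if $G$ is a tree.

### 2.2. The chain of optimal attacks

Write $g_A(b)=s(A)-b(\kappa(A)-1)$, and call $A$ *optimal at $b$* if it minimizes this quantity. We use the following standard facts [7,21,22]; see [6] for a recent fast algorithm.

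The function $\kappa$ is supermodular. One can compute in polynomial time sets and numbers

$$\emptyset=A_0\subset A_1\subset\dots\subset A_\tau=E,\qquad 0=b_0<b_1<\dots<b_\tau<b_{\tau+1}=\infty$$

such that $A_i$ is optimal at every $b$ with $b_i\le b\le b_{i+1}$. No non-degeneracy assumption is needed. The function $L$ interpolates linearly between the points $(\kappa(A_i),s(A_i))$, with successive slopes $b_1,\dots,b_\tau$.

Given $2\le k\le n$, fix $i$ with $\kappa(A_{i-1})<k\le\kappa(A_i)$, and write

$$b=b_i=\beta(k),\qquad j=k-\kappa(A_{i-1})\le k-1.$$

Then

$$L(k)=s(A_{i-1})+bj\ \le\ s(A)+b(k-\kappa(A))\quad\text{for all }A\subseteq E. \tag{1}$$

### 2.3. Separators and excluded minors

Let $c\ge1$ and $\alpha\in\{0,\frac12\}$. A graph is *$(c,\alpha)$-separable* if each subgraph on $m$ vertices has a set of at most $cm^\alpha$ vertices whose deletion leaves components with at most $m/2$ vertices each.

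Graphs of treewidth at most $t$ are $(t+1,0)$-separable, since some bag is such a set. Graphs with no $K_h$ minor are $(c_h,\frac12)$-separable for an integer $c_h=O(h^{3/2})$, and the separators can be found in polynomial time [1].

Let $\Gamma_\ell$ be the complete binary tree of height $\ell$. Let $\Gamma_\ell^+$ be $\Gamma_\ell$ with a new vertex adjacent to all its leaves. Let $\nabla_\ell$ be the outerplanar graph on $\{0,1,\dots,2^\ell\}$ that joins consecutive multiples of $2^a$ for each $0\le a\le\ell$. We use four published results.

**(R1)** The graphs excluding a fixed planar minor have bounded treewidth [23]. If the excluded minor is the $q\times q$ grid, the treewidth is $O(q^9\,\mathrm{polylog}\,q)$ [8].

**(R2)** The 2-connected graphs excluding both a fixed apex-forest and a fixed outerplanar graph as minors have bounded pathwidth [11,14].

**(R3)** A 2-connected graph containing a subdivision of $\Gamma_{9\ell^2}$ has $\Gamma_\ell^+$ or $\nabla_\ell$ as a minor [14, statements 3.1, 4.1 and 5.1 combined].

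**(R4)** A graph of treewidth $t-1$ has pathwidth at most $ta+1$ or contains a subdivision of $\Gamma_{a+1}$ [13, Theorem 1.1].

## 3. Structure of the relaxation

We first locate the part of the graph in which rounding is needed.

**Lemma 3.1.** *One can find in polynomial time a set $A\subseteq E$, a weighted minor $Q$ of $G$ on $N$ vertices, and an integer $r$ with $1\le r\le\min\{j,N-1\}$, such that:*

1. *$Q$ is a single edge or is 2-connected, and $s(E(Q))=b(N-1)$;*
2. *$s(A)=L(k)-br$;*
3. *if $B\subseteq E(Q)$ and $\mathrm{comp}(Q-B)\ge r+1$, then $A\cup B$ is a k-cut of $G$.*

**Proof.** Form $H$ by deleting $A_{i-1}$ and contracting every component of $G-A_i$. No edge of $A_i\setminus A_{i-1}$ becomes a loop, since dropping such an edge from $A_i$ would lower $g_{A_i}(b)$. The rank function of a cycle matroid is additive over blocks. Hence, for $B\subseteq E(H)$,

$$\kappa(A_{i-1}\cup B)=\mathrm{comp}(H-B)=\kappa(A_{i-1})+\sum_{Q}\bigl(\mathrm{comp}(Q-B)-1\bigr), \tag{2}$$

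where $Q$ ranges over the blocks of $H$.

Take $B=E(Q)$. Optimality of $A_{i-1}$ at $b$ gives $s(E(Q))\ge b(|V(Q)|-1)$. The sum of these inequalities is an equality, because $A_i$ is also optimal at $b$. So equality holds for every block.

By (2), the numbers $|V(Q)|-1$ add up to $\kappa(A_i)-\kappa(A_{i-1})\ge j$. List the blocks, and let $Q$ be the first at which the running sum is at least $j$. Let $r$ be $j$ minus the sum over the earlier blocks. Let $A$ consist of $A_{i-1}$ and all edges of the earlier blocks. Statements 2 and 3 follow from (1) and (2). □

Ravi and Sinha [22, Proposition 5.5] showed that an optimal k-cut need not contain the earlier sets of the chain. The next lemma bounds the cost of adding such a set.

**Lemma 3.2.** *Let $0<\theta<b$, let $A'$ be optimal at $\theta$, and let $A^*$ be an optimal k-cut. Then*

$$s(A'\setminus A^*)\le\frac{\theta}{b-\theta}\,\bigl(\mathrm{opt}(k)-L(k)\bigr).$$

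**Proof.** Put $d=\kappa(A')-\kappa(A'\cap A^*)$. Comparing $A'$ with $A'\cap A^*$ at $\theta$ gives $s(A'\setminus A^*)\le\theta d$. Supermodularity gives $\kappa(A'\cup A^*)\ge k+d$. Applying (1) to $A'\cup A^*$, we obtain

$$L(k)\le \mathrm{opt}(k)+\theta d-bd.$$

Thus $d\le(\mathrm{opt}(k)-L(k))/(b-\theta)$, and the lemma follows. □

Finally, we show that the gap respects the minor order.

**Lemma 3.3.** *(a) If $H$ is a connected minor of $G$, then $\gamma(H,k)\le\gamma(G,k)$.*

*(b) If $G'$ is obtained from $G$ by adding a pendant vertex, then $\gamma(G,k)\le\gamma(G',k+1)$.*

**Proof.** The functions $\mathrm{opt}$ and $L$ are defined for non-negative weights and depend continuously on them. We may therefore use zero weights, provided that the slope in the denominator of the gap stays positive.

(a) Since $G$ is connected, the branch sets of a model of $H$ can be extended to cover $V$. Give weight $W$ to every edge inside a branch set. For each edge of $H$, give its weight to one edge of $G$ between the corresponding branch sets. Give all other edges weight 0.

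For large $W$, we have $\mathrm{opt}_G(t)=\mathrm{opt}_H(t)$ when $t\le|V(H)|$, and $\mathrm{opt}_G(t)\ge W$ otherwise. So $L_H$, extended linearly to the right, is a convex minorant of $\mathrm{opt}_G$. Conversely, the restriction of $L_G$ is a convex minorant of $\mathrm{opt}_H$. Hence $L_G=L_H$ on $\{1,\dots,|V(H)|\}$, and the gaps agree.

(b) Give the new edge weight 0. Then $\mathrm{opt}_{G'}(t+1)=\mathrm{opt}_G(t)$ and $L_{G'}(t+1)=L_G(t)$ for all $t\ge1$. □

## 4. Algorithm

By Lemma 3.1, it remains to create $r$ new components in $Q$ at a cost close to $br$. The rule of [22] isolates the vertices of least weighted degree, which can cost almost $2br$. We isolate vertices that are consecutive in an ordering of small width, so that they share the cost of the edges between them.

Fig. 1 gives the algorithm. The choice in Step 2 depends on the class of graphs, and is specified in the proof of Theorem 4.3.

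> **Algorithm WkC**
>
> 1. Compute $A$, $Q$ and $r$ as in Lemma 3.1.
> 2. Choose $X\subsetneq V(Q)$ and an ordering $u_1,\dots,u_M$ of $Q-X$. Let $p$ be its width.
> 3. Assign each edge of $Q-X$ to its later end. Assign each edge with exactly one end in $X$ to its other end.
> 4. Form the following candidate sets:
>    - the set $E(Q)$;
>    - the edges meeting the $r$ vertices of least weighted degree in $Q$;
>    - if $r+p<M$, then for each *window* of $r+p$ cyclically consecutive vertices of the ordering, the edges assigned to that window.
> 5. Output $A\cup B$, where $B$ is the lightest candidate.

Fig. 1. Rounding by a sliding window.

### 4.1. Analysis

**Lemma 4.1.** *Algorithm WkC returns a k-cut, and $s(B)\le2br$. If $|X|\le\delta N$ with $0\le\delta<1$, then also*

$$s(B)\le\frac{b(r+p)}{1-\delta}.$$

**Proof.** We claim that every candidate isolates at least $r$ vertices of $Q$. Since $r\le N-1$, it then leaves at least $r+1$ components, and Lemma 3.1 applies.

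The claim is clear for the first two candidates. Consider a window whose last vertex in the cyclic order is $u_l$. A vertex of the window is isolated unless it has a later neighbor in $Q-X$ outside the window. Whether or not the window wraps around, such a vertex has index at most $l$, and that neighbor has index greater than $l$. There are at most $p$ such vertices, which proves the claim.

The average weighted degree in $Q$ is $2b(N-1)/N$. So the second candidate costs at most $2br$.

For the last bound, note that $M\ge(1-\delta)N$. If $r+p\ge M$, the first candidate costs at most $bN\le b(r+p)/(1-\delta)$. Otherwise each edge belongs to at most $r+p$ of the $M$ window candidates. Their average cost is then at most $(r+p)bN/M\le b(r+p)/(1-\delta)$. □

To choose $X$ we use the standard recursive dissection, as in Lipton and Tarjan [16].

**Lemma 4.2.** *Suppose $Q$ is $(c,\alpha)$-separable. There are a set $X$ with $|X|\le4c\,r^{\alpha-1}N$ and an ordering of $Q-X$ whose width is at most $4c\sqrt r$ if $\alpha=\frac12$, and at most $c(1+\log r)$ if $\alpha=0$.*

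**Proof.** While some component has more than $r$ vertices, move a separator of that component into $X$. Each split at least halves the size. Hence, for each integer $a\ge0$, the components that are split at a size in $(2^ar,2^{a+1}r]$ are disjoint. Such a component of size $m$ contributes at most $cm(2^ar)^{\alpha-1}$ vertices. Therefore

$$|X|\le cNr^{\alpha-1}\sum_{a\ge0}2^{-a/2}\le4cNr^{\alpha-1}.$$

List the components of $Q-X$ one after another. Within a component, list a separator first, and then list the remaining components recursively. The width is at most the largest total size of the separators along one branch of this recursion. That total is at most $\sum_{a=0}^{\lfloor\log r\rfloor}c(r/2^a)^\alpha$, which gives both bounds. □

**Theorem 4.3.** *Algorithm WkC, with a suitable choice in Step 2, returns a k-cut of weight at most $L(k)+b\Delta$, where:*

- *(a) $\Delta=j$ for every graph;*
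- *(b) $\Delta=w$ if $\mathrm{pw}_2(G)\le w$;*
- *(c) $\Delta=2(t+1)(5+\log j)$ if $G$ has treewidth at most $t$;*
- *(d) $\Delta=16c_h\sqrt j$ if $G$ has no $K_h$ minor.*

*Here $j\le k-1$. The running time is polynomial when $w$, $t$ or $h$, respectively, is fixed.*

**Proof.** The output has weight $L(k)+s(B)-br$, and $r\le j$. Part (a) follows from $s(B)\le2br$.

For (b), if $Q$ is a single edge, then $s(B)=b=br$. Otherwise $Q$ is 2-connected, so it is a minor of a 2-connected block of $G$ and has pathwidth at most $w$. Take $X=\emptyset$ and an ordering of least width, which can be found in polynomial time for fixed $w$ [5]. Lemma 4.1 gives $s(B)\le b(r+w)$.

For (c) and (d), the minor $Q$ is $(c,\alpha)$-separable with $(c,\alpha)=(t+1,0)$ or $(c_h,\frac12)$. Put $\delta=4cr^{\alpha-1}$. If $\delta>\frac12$, then $s(B)/b-r\le r<8cr^\alpha$ for any choice in Step 2. If $\delta\le\frac12$, make the choice of Lemma 4.2. Then

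$$\frac{s(B)}b-r\le\frac{\delta r+p}{1-\delta}\le8cr^\alpha+2p.$$

The bounds on $p$ in Lemma 4.2 finish the proof. □

The separators of Conroy, Le and Spalding-Jamieson [9] have size $O(h\sqrt m)$. Using them in the same proof bounds the gap of graphs with no $K_h$ minor by $O(h\sqrt k)$.

**Corollary 4.4.** *Fix $h$, and let $G$ be a connected simple graph with unit weights and no $K_h$ minor. A k-cut with at most $L(k)+O(\sqrt k)$ edges can be found in polynomial time. Moreover, $\mathrm{opt}(k)/L(k)\le1+O(1/\sqrt k)$.*

**Proof.** For the last step of the chain, the graph $Q$ of Lemma 3.1 is a subgraph of $G$, because $A_\tau=E$. Graphs with no $K_h$ minor have bounded average degree [18]. Hence $b\le b_\tau=|E(Q)|/(|V(Q)|-1)=O(1)$, and Theorem 4.3(d) gives the first statement. Since $\mathrm{opt}(t)\ge t-1$ for all $t$, we have $L(k)\ge k-1$, which gives the second. □

### 4.2. An efficient approximation scheme

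With general weights, the error $b\sqrt j$ may be comparable to $L(k)$. In that case only a few of the required components are expensive, and Lemma 3.2 lets us commit to the cheap ones.

**Theorem 4.5.** *Fix $h$ and put $C=16c_h$. Let $G$ be a connected graph with positive rational weights and no $K_h$ minor, and let $0<\epsilon\le1$. In deterministic polynomial time, one can find one of the following:*

- *a k-cut of weight at most $(1+\epsilon)\,\mathrm{opt}(k)$;*
- *a set $A'$ that is contained in such a k-cut and satisfies $0<k-\kappa(A')<2C^2/\epsilon^2$.*

*Consequently, a randomized algorithm finds a $(1+\epsilon)$-approximate k-cut with probability at least $0.99$, in time $2^{O(\epsilon^{-2}\log(2/\epsilon))}$ times a polynomial in the input size that does not depend on $\epsilon$.*

**Proof.** Write $L=L(k)$. If $Cb\sqrt j\le\epsilon L$, Theorem 4.3(d) gives the first outcome.

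Suppose that $\epsilon L<Cb\sqrt j$. Since $L\ge bj$ by (1), we have $\sqrt j<C/\epsilon$. Put

$$\theta=\frac{\epsilon L}{2C\sqrt j}<\frac b2.$$

Let $A'=A_u$, where $b_u\le\theta<b_{u+1}$. Then $A'$ is optimal at $\theta$. Also $u<i$, so $\kappa(A')<k$. Every slope of the envelope to the right of $\kappa(A')$ exceeds $\theta$. Hence

$$k-\kappa(A')\le \frac L\theta=\frac{2C\sqrt j}{\epsilon}<\frac{2C^2}{\epsilon^2}.$$

For an optimal k-cut $A^*$, Lemma 3.2 and Theorem 4.3(d) give

$$s(A'\setminus A^*)\le\frac{2\theta}{b}\cdot Cb\sqrt j=\epsilon L.$$

So the k-cut $A'\cup A^*$ has weight at most $(1+\epsilon)\,\mathrm{opt}(k)$, and we have the second outcome.

To complete $A'$ to a k-cut, choose one vertex in each component of $G-A'$ and identify the chosen vertices. The resulting graph $G'$ is connected and has the same cycles as $G-A'$. Put $k'=k-\kappa(A')+1=O(\epsilon^{-2})$. A set $B$ is a $k'$-cut of $G'$ exactly when $A'\cup B$ is a k-cut of $G$.

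The algorithm of [17, Theorem 1.1] finds a $(1+\epsilon)$-approximate $k'$-cut $B$ of $G'$ in time $(k'/\epsilon)^{O(k')}$ times a polynomial, with probability at least $0.99$. When it succeeds,

$$s(A'\cup B)\le s(A')+(1+\epsilon)\,s(A^*\setminus A')\le(1+\epsilon)^2\,\mathrm{opt}(k).$$

Replacing $\epsilon$ by $\epsilon/3$ completes the proof. □

## 5. Matching examples and the classification

All our examples are averages of spanning trees. For a spanning tree $T$ and a partition $\mathcal P$ of $V$, define the *excess*

$$x_T(\mathcal P)=\sum_{S\in\mathcal P}\bigl(\mathrm{comp}(T[S])-1\bigr).$$

**Lemma 5.1.** *Let $\mathcal T$ be a family of spanning trees covering $E$, and let $s_e$ be the fraction of these trees that contain $e$. Then the gap at $k$ equals*

$$\min_{|\mathcal P|=k}\ \frac1{|\mathcal T|}\sum_{T\in\mathcal T}x_T(\mathcal P).$$

**Proof.** The value $\mathrm{opt}(k)$ is the least weight of the edges crossing a partition into $k$ parts. Exactly $k-1+x_T(\mathcal P)$ edges of $T$ cross $\mathcal P$. So $\mathrm{opt}(k)$ is $k-1$ plus the displayed minimum. This minimum is non-negative, and it is zero at $k=1$ and $k=n$. Therefore $L(k)=k-1$ and $\beta(k)=1$. □

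### 5.1. Cliques and grids

**Proposition 5.2.** *For $2\le k\le n$, we have $\gamma(K_n,k)\ge(k-1)(1-k/n)$.*

**Proof.** Average the $n$ spanning stars, so that every edge has weight $2/n$. By convexity, the number of edges inside parts is largest when $k-1$ parts are single vertices. Thus $\mathrm{opt}(k)=\frac2n(k-1)(n-k/2)$, while $L(k)=k-1$ and $\beta(k)=1$. □

**Proposition 5.3.** *Let $G$ be the $q\times q$ grid with $q$ even, and let $k=q^2/2+1$. Then $\gamma(G,k)\ge(\sqrt{k-1}-1)/4$.*

**Proof.** We average four combs. The trees $T_1$ and $T_2$ consist of all rows together with the first and the last column, respectively. The trees $T_3$ and $T_4$ are their transposes.

Let $S$ be a part of a partition into $k$ parts, so that $|S|\le q^2-k+1=q^2/2$. Call a row or column *split* if it meets both $S$ and its complement. Suppose that $a$ rows and $a'$ columns are split.

We first show that $\max\{a,a'\}\ge\sqrt{|S|}$. This is clear if $a=q$ or $a'=q$. Otherwise some row and some column are unsplit. They intersect, so both lie in $S$ or both lie in its complement. Let $Y$ be whichever of $S$ and its complement avoids them. Every row or column meeting $Y$ is split. Hence $aa'\ge|Y|\ge|S|$.

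Next we show that $\mathrm{comp}(T_1[S])+\mathrm{comp}(T_2[S])\ge a+1$. In each split row, choose a maximal run of vertices of $S$. The run avoids the first column or the last column, and is accordingly a whole component of $T_1[S]$ or of $T_2[S]$. If $S$ avoids the first column, then $T_1[S]$ has at least $a$ components and $T_2[S]$ has at least one. The case of the last column is symmetric. If $S$ meets both columns, each forest has a further component, one that meets the column of its comb.

The same argument applies to $T_3$ and $T_4$. So $S$ contributes at least $\sqrt{|S|}-1$ to the total excess. The function $f(y)=\sqrt{y+1}-1$ is concave with $f(0)=0$, and hence subadditive. The total excess is therefore at least

$$\sum_S f(|S|-1)\ge f(q^2-k)=\sqrt{k-1}-1.$$

Now apply Lemma 5.1. □

### 5.2. Apex-forests and outerplanar graphs

In the next two examples, a partition of small excess forces $k-1$ to have a short signed binary expansion. Counting of this kind is familiar from the isoperimetric problem for complete binary trees; see, for example, [4].

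For an integer $y$, let $\omega(y)$ be the least number of terms $\pm2^a$, with integers $a\ge0$, whose sum is $y$. The function $\omega$ is subadditive, and $\omega(-y)=\omega(y)\le|y|$. For $m\ge1$, put

$$k_m=1+\frac{4^m-1}{3}\le4^m.$$

**Lemma 5.4.** *(a) $\omega(k_m-1)\ge m$.*

*(b) If $U$ is a vertex set of a complete binary tree and $d$ edges have exactly one end in $U$, then $\omega(|U|)\le2d+2$.*

**Proof.** (a) The binary expansion of $k_m-1$ has $m$ maximal runs of ones. Add up a signed representation with the positive terms first, so that all partial sums are non-negative. Each term flips one interval of bits, and so changes the number of runs of ones by at most one.

(b) Let $D_v$ be the vertex set of the subtree rooted at $v$, and let $\pi(v)$ be the parent of $v$. Telescoping along paths from the root gives

$$|U|=\mathbf 1_U(\mathrm{root})\,|D_{\mathrm{root}}|+\sum_{v\ne \mathrm{root}}\bigl(\mathbf 1_U(v)-\mathbf 1_U(\pi(v))\bigr)|D_v|.$$

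At most $d+1$ terms are non-zero, and each has the form $\pm(2^a-1)$. □

Let $F_\ell$ be the apex-forest obtained from $\Gamma_\ell$ by adding a vertex $z$ adjacent to the root and to all leaves. It is a minor of $\Gamma_{\ell+1}^+$: contract the root, one of its two subtrees and the added vertex into $z$.

**Proposition 5.5.** $\gamma(F_{2m},k_m)\ge(m-2)/6$.

**Proof.** Write $\Gamma=\Gamma_{2m}$ and $k=k_m$. We average three spanning trees:

- $T_0$ consists of $\Gamma$ and the edge from its root to $z$;
- $T_1$ joins each leaf to $z$ and each other vertex of $\Gamma$ to its left child;
- $T_2$ is defined like $T_1$, with right children.

Take a partition into $k$ parts, with total excess $x=x_{T_0}+x_{T_1}+x_{T_2}$. Let $Z$ be the part containing $z$, and put $U=V\setminus Z$. Let $d$ be the number of edges of $\Gamma$ with exactly one end in $U$.

Root each $T_a$ at $z$. Then $\mathrm{comp}(T_a[Z])-1$ counts the vertices of $Z$ whose parent in $T_a$ lies in $U$. An edge of $\Gamma$ between $Z$ and $U$ is counted in $T_0$ if its lower end is in $Z$. It is counted in $T_1$ or $T_2$ if its upper end is in $Z$. So $Z$ contributes $d$ to $x$.

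For any other part $S$, the forests $T_1[S]$ and $T_2[S]$ partition the edges of $\Gamma[S]$, of which there are at most $|S|-1$. Together they have at least $|S|+1$ components, so $S$ contributes at least $|S|-1$.

Put $y=|U|-(k-1)\ge0$. We have shown that $x\ge d+y$. By Lemma 5.4,

$$m\le\omega(|U|-y)\le2d+2+y\le2x+2.$$

Thus $x/3\ge(m-2)/6$, and Lemma 5.1 applies. □

**Proposition 5.6.** $\gamma(\nabla_{2m},k_m)\ge(m-4)/9$.

**Proof.** Write $\ell=2m$, $n=2^\ell+1$ and $k=k_m$. Call a vertex $v$ *inner* if $0<v<2^\ell$. If $2^a$ is the largest power of two dividing an inner vertex $v$, call $a$ its *level* and put $v^\pm=v\pm2^a$. Each of $v^-$ and $v^+$ is $0$, $2^\ell$, or an inner vertex of higher level.

We average three spanning trees:

- $T_0$ is the path $0,1,\dots,2^\ell$;
- $T_1$ consists of the edge $\{0,2^\ell\}$ and all edges $vv^-$;
- $T_2$ consists of the edge $\{0,2^\ell\}$ and all edges $vv^+$.

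Take a partition into $k$ parts, with total excess $x$. For $t=0,1,2$, let $U_t$ be the set of inner vertices $v$ whose part contains exactly $t$ of $v^-,v^+$. Let $\rho=1$ if $0$ and $2^\ell$ lie in the same part, and $\rho=0$ otherwise.

In a part that contains only inner vertices, a vertex of highest level belongs to $U_0$. Hence $k\le|U_0|+2-\rho$. Since $n=2+|U_0|+|U_1|+|U_2|$, this gives

$$y:=n-k-|U_2|-\rho\ \ge\ |U_1|.$$

The excess of a tree is $n-k$ minus the number of its edges inside parts. Therefore

$$x_{T_1}+x_{T_2}=2(n-k)-2|U_2|-|U_1|-2\rho=2y-|U_1|\ge y. \tag{3}$$

The inner vertices form a complete binary tree, in which a vertex $v$ of level $a\ge1$ has children $v\pm2^{a-1}$. For its two children $w$, the pairs $\{w^-,w^+\}$ are $\{v^-,v\}$ and $\{v,v^+\}$. Let $d$ be the number of edges of this tree with exactly one end in $U_2$. Such an edge, from $v$ to a child $w$, is of one of two kinds.

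*First kind: $w\in U_2$ and $v\notin U_2$.* Then $v\in U_1$, and the other child of $v$ is not in $U_2$. There are at most $|U_1|$ edges of this kind.

*Second kind: $v\in U_2$ and $w\notin U_2$.* Then $w^-$ and $w^+$ lie in one part $S$, and $w\notin S$. So $w$ lies in an interval $I$ of integers that separates two consecutive components of $T_0[S]$. This interval lies strictly between $w^-$ and $w^+$, so $w$ is its unique vertex of highest level. Thus the pair $(S,I)$ determines $w$. There are exactly $x_{T_0}$ such pairs, and hence at most $x_{T_0}$ edges of this kind.

By (3), we have $y\le x$ and $d\le y+x_{T_0}\le x$. Since $k-1=2^\ell-|U_2|-y-\rho$, Lemma 5.4 gives

$$m\le1+(2d+2)+y+1\le3x+4.$$

Thus $x/3\ge(m-4)/9$, and Lemma 5.1 applies. □

### 5.3. The classification

**Theorem 5.7.** *Let $\mathcal C$ be a non-empty class of connected graphs, and let $\mathcal M$ be the class of their minors. As $k\to\infty$, with constants depending on $\mathcal C$:*

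1. *if $\mathcal M$ contains all graphs, then $\gamma_{\mathcal C}(k)=k-1$;*
2. *if $\mathcal M$ contains all planar graphs but not all graphs, then $\gamma_{\mathcal C}(k)=\Theta(\sqrt k)$;*
3. *if $\mathcal M$ contains all outerplanar graphs or all apex-forests, but not all planar graphs, then $\gamma_{\mathcal C}(k)=\Theta(\log k)$;*
4. *in every other case, $\gamma_{\mathcal C}(k)=O(1)$.*

**Proof.** The upper bounds come from Theorem 4.3. Case 1 uses part (a). In case 2 some $K_h$ is excluded, and we use part (d). In case 3 the treewidth is bounded by (R1), and we use part (c). In case 4 an outerplanar graph and an apex-forest are both excluded, so $\mathrm{pw}_2$ is bounded by (R2), and we use part (b).

For the lower bounds, Lemma 3.3(a) lets us use any connected graph in $\mathcal M$. In case 1, let $n\to\infty$ in Proposition 5.2.

Adding a pendant vertex preserves each of the properties of being planar, outerplanar, or an apex-forest. By Lemma 3.3(b), an example of one of these types therefore serves for every larger $k$ as well.

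In case 2, take the largest even $q$ with $q^2/2+1\le k$. Proposition 5.3 gives

$$\gamma_{\mathcal C}(k)\ge\frac{\sqrt{k-1}-3}{4}.$$

In case 3, take $m=\lfloor\log_4k\rfloor$, so that $k_m\le k$. Proposition 5.5 or 5.6 gives

$$\gamma_{\mathcal C}(k)\ge\frac{\lfloor\log_4k\rfloor-4}{9}.\qquad\square$$

The same examples give a statement about individual graphs.

**Theorem 5.8.** *There is an absolute constant $C_0$ such that every connected graph $G$ satisfies*

$$\gamma(G)\le \mathrm{pw}_2(G)\le C_0\,(\gamma(G)+1)^{12}.$$

**Proof.** The first inequality is Theorem 4.3(b). For the second, put $g=\gamma(G)+1$, and let $Q$ be a 2-connected block of $G$.

By Lemma 3.3(a) and Proposition 5.3, $Q$ excludes a grid of side $O(g)$ as a minor. By (R1), its treewidth is $O(g^{10})$.

By Lemma 3.3(a) and Propositions 5.5 and 5.6, $Q$ excludes $F_{2m}$ and $\nabla_{2m}$ for some $m=O(g)$. It therefore excludes $\Gamma^+_{2m+1}$ and $\nabla_{2m+1}$. By (R3), it contains no subdivision of $\Gamma_{9(2m+1)^2}$.

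Now (R4) bounds the pathwidth of $Q$ by $O(g^{10}\cdot g^2)$. □

## 6. Discussion and comparison with other algorithms

### 6.1. Comparison with the algorithm of Ravi and Sinha

The rounding rule of [22] does not by itself achieve the bounds of Theorem 4.3. On a long cycle with unit weights, all shores have weight 2. With unfavorable tie-breaking, that rule isolates $k-1$ pairwise non-adjacent vertices and pays $2(k-1)$. Theorem 4.3(b) guarantees a cost of at most $(k+1)n/(n-1)$, and the optimum is $k$.

The experiments in [22] relate the quality of the bound to edge density. For worst-case weights, density is not the deciding property. Connected graphs of maximum degree 3 contain every graph as a minor, so they belong to the first row of the classification. Planar triangulations have about twice as many edges per vertex, and they belong to the second.

### 6.2. Comparison with the greedy approximation scheme

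The scheme of [3] repeatedly removes a split of least cost per component among the splits into a bounded number of pieces. It then finishes with one exact split. The number of pieces grows with $1/\epsilon$, and so does the exponent of $n$ in the running time. Its guarantee is multiplicative and is stated against the integer optimum.

Theorem 4.5 solves the relaxation once and makes at most one call to a parameterized approximation algorithm, on an instance with $O(\epsilon^{-2})$ parts. We know of no earlier scheme for planar or minor-free k-cut in which the exponent of $n$ is independent of $\epsilon$. Unlike the scheme of [3], ours is randomized, although only through that one call.

## 7. Conclusion

Measured in units of the multiplier, the worst-case duality gap of the network strength relaxation has four possible orders of growth on a class of graphs. It is bounded exactly when the 2-connected blocks of the graphs in the class have bounded pathwidth. A single rounding procedure attains the correct order in every case.

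We have not tried to optimize the exponent 12 in Theorem 5.8, most of which comes from the grid theorem. We do not know whether $\mathrm{pw}_2(G)=O(\gamma(G))$ for all graphs. If this holds, the worst-case gap would determine the largest pathwidth of a 2-connected block up to a constant factor.

## References

[1] N. Alon, P. Seymour, R. Thomas, A separator theorem for graphs with an excluded minor and its applications, in: Proceedings of STOC, 1990, pp. 293–299.

[2] F. Barahona, On the k-cut problem, Operations Research Letters 26 (2000) 99–105.

[3] M. Bateni, A. Farhadi, M. Hajiaghayi, Polynomial-time approximation scheme for minimum k-cut in planar and minor-free graphs, in: Proceedings of SODA, 2019, pp. 1055–1068.

[4] B.V.S. Bharadwaj, L.S. Chandran, Bounds on isoperimetric values of trees, Discrete Mathematics 310 (2010).

[5] H. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM Journal on Computing 25 (1996) 1305–1317.

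[6] K. Chandrasekaran, H. Sagar, Canonical cut hierarchy in almost-linear time via reduction to max-flow, arXiv:2611.08466, 2026.

[7] C. Chekuri, K. Quanrud, C. Xu, LP relaxation and tree packing for minimum k-cuts, in: Proceedings of SOSA, 2019; arXiv:1808.05765.

[8] J. Chuzhoy, Z. Tan, Towards tight(er) bounds for the excluded grid theorem, Journal of Combinatorial Theory, Series B 146 (2021) 219–265.

[9] J. Conroy, H. Le, J. Spalding-Jamieson, $K_h$-minor-free graphs have balanced separators of size $O(h\sqrt n)$, arXiv:2611.00663, 2026.

[10] W. Cunningham, Optimal attack and reinforcement of a network, Journal of the ACM 32 (1985) 549–561.

[11] T.N. Dang, R. Thomas, Minors of two-connected graphs of large path-width, arXiv:1712.04549, 2017.

[12] O. Goldschmidt, D. Hochbaum, Polynomial algorithm for the k-cut problem, in: Proceedings of FOCS, 1988, pp. 444–451.

[13] C. Groenland, G. Joret, W. Nadara, B. Walczak, Approximating pathwidth for graphs of small treewidth, arXiv:2008.00779 (revised version).

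[14] T. Huynh, G. Joret, P. Micek, D.R. Wood, Seymour's conjecture on 2-connected graphs of large pathwidth, Combinatorica 40 (2020); arXiv:1801.01833.

[15] N. Kinnersley, The vertex separation number of a graph equals its path-width, Information Processing Letters 42 (1992) 345–350.

[16] R. Lipton, R. Tarjan, Applications of a planar separator theorem, SIAM Journal on Computing 9 (1980) 615–627.

[17] D. Lokshtanov, S. Saurabh, V. Surianarayanan, A parameterized approximation scheme for Min k-Cut, in: Proceedings of FOCS, 2020; arXiv:2005.00134.

[18] W. Mader, Homomorphieeigenschaften und mittlere Kantendichte von Graphen, Mathematische Annalen 174 (1967) 265–268.

[19] P. Manurangsi, Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis, Algorithms 11 (2018), article 10.

[20] J. Naor, Y. Rabani, Tree packing and approximating k-cuts, in: Proceedings of SODA, 2001, pp. 26–27.

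[21] H. Narayanan, The principal lattice of partitions of a submodular function, Linear Algebra and its Applications 144 (1991) 179–216.

[22] R. Ravi, A. Sinha, Approximating k-cuts using network strength as a Lagrangean relaxation, European Journal of Operational Research 186 (2008) 77–90.

[23] N. Robertson, P. Seymour, Graph minors. V. Excluding a planar graph, Journal of Combinatorial Theory, Series B 41 (1986) 92–114.

[24] H. Saran, V. Vazirani, Finding k-cuts within twice the optimal, SIAM Journal on Computing 24 (1995) 101–108.
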